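\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\wt}{\widetilde}

\title{Exponential slowdown of Wasserstein--Fisher--Rao descent\\ for Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein--Fisher--Rao descent converges to a nonparametric maximum
likelihood estimator of a Gaussian location mixture from every initial
measure with full support. We show that it can need exponential time,
already in dimension three. For every large $K$ we construct a data set,
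with size and diameter polynomial in $K$, on which the likelihood gap stays
above an inverse polynomial for $K^K$ iterations. The bound holds for every
initial measure that gives mass at least $K^{-10}$ to the unit ball around
each observation. This includes uniform and wide Gaussian densities and
arbitrarily large particle samples from them. It covers the whole step-size
range in which convergence is known, and steps up to $1/2$ after a warm-up.

If the transport step is deleted, the uniform initialization reaches the
same accuracy in polynomial time. Moving the particles can therefore turn a
polynomial algorithm into an exponential one.

The data form a chain of sites that must receive mass one after another.
While the iteration waits at one site, transport empties the next. Each
site multiplies the waiting time by a large factor.
\end{abstract}

\section{Introduction}
Fitting a Gaussian location mixture by nonparametric maximum likelihood is a
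convex problem over measures. The classical method fixes a grid of particles
and adjusts their weights. The Wasserstein--Fisher--Rao (WFR) descent of
\citet{YWR} also moves the particles, and it performs better in their
experiments. We ask whether it keeps the polynomial worst-case guarantee of
the classical method. It does not.

Fix observations $X_1,\ldots,X_N\in\R^d$ and put
$\psi_y(x)=e^{-|x-y|^2/2}$. The Gaussian normalizing constant affects neither
the likelihood gap nor the iteration, so we omit it. For
$\rho\in\mathcal P(\R^d)$, the loss and the score are
\[
 L(\rho)=-\frac1N\sum_{i=1}^N\log\int\psi_{X_i}\,d\rho,\qquad
 g_\rho(x)=\frac1N\sum_{i=1}^N\frac{\psi_{X_i}(x)}{\int\psi_{X_i}\,d\rho}.
\]
A minimizer of $L$ is a nonparametric maximum likelihood estimator (NPMLE),
and $L^*$ is the minimum. With step sizes $\eta_n$, WFR descent is
\begin{align}
 \wt\rho_n&=(T_n)_\#\rho_n,&T_n(x)&=x+\eta_n\nabla g_{\rho_n}(x),
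 \label{eq:transport}\\
 \rho_{n+1}&=h_n\wt\rho_n,&h_n(x)&=1-\eta_n+\eta_ng_{\wt\rho_n}(x).
 \label{eq:reaction}
\end{align}
We measure progress by the elapsed time $t_n=\sum_{i<n}\eta_i$. A lower bound
on time bounds the number of iterations from below, and it cannot be an
artifact of small steps.

\citet{YWR} showed that, from a full-support initialization, a limit of the
iterates must be an NPMLE. \citet{W26} proved that the limit exists. They
also showed that there is no iteration bound that is uniform over all smooth
positive initial densities. Their slow initializations concentrate
arbitrarily tightly around a suboptimal fixed point. Their Section~7 leaves
open bounds that use quantitative information about the initial measure, such
as a lower bound on its density. For reweighting alone, that information
gives a polynomial bound.

We prove that it gives no subexponential bound for WFR descent. One data set
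in $\R^3$ is slow for all well-spread initializations at once. The
obstruction is not the dimension or a shortage of particles. It is present in
the infinite-particle iteration started from the uniform distribution on a
cube.

The construction has three parts. First, a row of observations with large
multiplicities is fitted quickly. Its Gaussian tails then determine the
fitted values at most of the remaining, much rarer, observations. Those
observations contribute an almost constant term to the score, and we are free
to design this term. The remaining mass interacts only through a few distant
observations, which we call sensors.

Second, we arrange a chain of segments, called gates, that alternate with
single points, called links. Mass at the center of one gate displaces mass
from the next link. This raises the score at the center of the next gate.
The likelihood cannot be nearly optimal until the effect has reached the end
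of the chain.

Third, the score along a waiting gate is almost flat and slightly tilted.
Transport carries the mass on the gate away from its center, and this mass
never returns. After a wait of length $S$, the mass that can still reach the
center is at most $e^{-S/6}$. It grows at a rate much smaller than one, so
the next wait is much longer than $S$.

\subsection{Related work and attribution}
The conditional optimality theorem of \citet{YWR} is analogous to that of
\citet{CB}. The convergence proof of \citet{W26} uses a {\L}ojasiewicz
inequality with constants that depend on the trajectory. \citet{Chizat22a}
gives global rates for conic particle descent when the minimizer is
nondegenerate and the transport step is sufficiently small compared with the
reweighting step. \citet{Wei} and \citet{DGM} obtain global guarantees for
modified dynamics that keep adding fresh particles. None of these results
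gives a polynomial bound for \eqref{eq:transport}--\eqref{eq:reaction}.

Guarantees for reweighting alone go back to the entropy argument of
\citet{CT}. Versions for continuous parameter spaces appear in
\citet{Chizat22b}, \citet{Fan} and \citet{GM}. Proposition~\ref{prop:FR} is
this known argument in the form that we need.

The idea of a sequence of delays with geometrically growing lengths comes
from \citet{Du}. They build a nonconvex function on which gradient descent
needs time exponential in the dimension. \citet{Li} find a related cascade
for softmax policy gradient, and \citet{Vattani} uses a chain of gadgets to
make $k$-means take exponentially many steps in the plane. The
nearest-neighbor coupling in our chain is modeled on the tridiagonal example
of \citet[Section~2.1.2]{Nesterov}. The Lyapunov function in
Section~\ref{sec:chain} is the usual one for Lotka--Volterra systems. In our
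setting the loss is convex in the measure, the dimension and the kernel are
fixed, and only the observations can be chosen.

For population likelihoods, \citet{Jin} give bad local maxima with fixed
weights. With learned weights, global convergence is known for
overparameterized well-separated mixtures \citep{Zhou} and for univariate
mixtures \citep{EM1d}. Those results assume that the model generates the
data. Like \citet{W26}, we allow arbitrary fixed data.

Section~\ref{sec:main} states the results. Section~\ref{sec:data} defines the
data. Section~\ref{sec:conc} shows that every admissible initialization
concentrates near the designed sites. Section~\ref{sec:chain} establishes the
cascade of delays, and Section~\ref{sec:gap} converts it into a likelihood
gap. Section~\ref{sec:FR} treats reweighting alone, and
Section~\ref{sec:disc} discusses the scope of the results.

\section{Main results}\label{sec:main}
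Write $B(x,r)$ for the closed ball with center $x$ and radius $r$.

\begin{theorem}[Exponential lower bound]\label{thm:main}
There are absolute constants $C_0$ and $K_0$ with the following property.
For all integers $K\ge K_0$ and $d\ge3$, there are observations
$X_1,\ldots,X_N\in\R^d$ with
\[
 N\le K^{C_0},\qquad \max_i|X_i|\le K^2/2,\qquad
 \#\{X_1,\ldots,X_N\}\le C_0K\log K,
\]
such that the following holds. Let $\rho_0$ be any probability measure with
\begin{equation}\label{eq:spread}
 \rho_0(B(X_i,1))\ge K^{-10}\qquad(1\le i\le N),
\end{equation}
and let the step sizes be any positive numbers with
\begin{equation}\label{eq:steps}
 \eta_n\le K^{-30}\quad\text{if }t_n<K,\qquad
 \eta_n\le\tfrac12\quad\text{if }t_n\ge K.
\end{equation}
Then the iterates \eqref{eq:transport}--\eqref{eq:reaction} satisfy
\[
 L(\rho_n)-L^*\ge K^{-C_0}\qquad\text{whenever }t_n\le K^K.
\]
In particular, this holds for all $n\le K^K$.
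\end{theorem}
\noindent The proof occupies Sections~\ref{sec:data}--\ref{sec:gap}.

The time $K^K$ is exponential in the number of distinct observations.
For $d=3$, condition \eqref{eq:spread} holds for the uniform distribution on
$[-K^2,K^2]^3$ and for $\mathcal N(0,K^4I_3)$. It also allows atomic
measures.

Let $D_X$ be the diameter of the data. The step-size threshold $\eta_0$ in
\citet[Theorem~2.1]{W26} is at most $e^{-D_X^2/2}$, and our data have
$D_X\ge K$. So \eqref{eq:steps} includes every constant step covered by that
theorem. With such a step, the iterates from $\mathcal N(0,K^4I_3)$ do
converge to an NPMLE, but only after time $K^K$.

\subsection{Removing transport}
Without \eqref{eq:transport}, the iteration is Fisher--Rao descent:
\begin{equation}\label{eq:FR}
 \rho_{n+1}=(1-\eta_n+\eta_ng_{\rho_n})\rho_n.
\end{equation}

\begin{proposition}[Reweighting alone]\label{prop:FR}
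Consider any data set. Let $0<r\le1$, and suppose that
$\rho_0(B(x,r))\ge\pi_0>0$ for every $x$ in the convex hull of the data.
If $0<\eta_n\le1$ for all $n$, the iterates \eqref{eq:FR} satisfy
\[
 L(\rho_n)-L^*\le r(D_X+1)+\frac{\log(1/\pi_0)}{t_n}\qquad(n\ge1).
\]
\end{proposition}

\begin{corollary}[Exponential separation]\label{cor:sep}
Fix $0<\alpha\le1$. There is $c>0$ such that, for every large $K$, there are
$N\asymp K^{C_0/\alpha}$ observations in $[-K^2,K^2]^3$ with the following
property. Start from the uniform distribution on this cube and use steps that
satisfy \eqref{eq:steps}. Then:
\begin{enumerate}[(i)]
\item Fisher--Rao descent has $L(\rho_n)-L^*<N^{-\alpha}$ whenever
$t_n\ge10N^\alpha\log N$;
\item WFR descent has $L(\rho_n)-L^*\ge N^{-\alpha}$ whenever
$t_n\le\exp(N^c)$.
\end{enumerate}
For every $m\ge N^5$, both statements also hold, with probability at least
$1-N^4e^{-N/8}$, when the initial measure consists of $m$ independent uniform
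particles with equal weights.
\end{corollary}
\noindent Both proofs are in Section~\ref{sec:FR}.

We use two known descent inequalities. For $\rho\in\mathcal P(\R^d)$ and
$0<\eta\le1$,
\begin{equation}\label{eq:descent}
\begin{aligned}
 L\bigl((\mathrm{id}+\eta\nabla g_\rho)_\#\rho\bigr)
 &\le L(\rho)-\eta\int(1-\eta g_\rho/2)\,|\nabla g_\rho|^2\,d\rho,\\
 L\bigl((1-\eta+\eta g_\rho)\rho\bigr)
 &\le L(\rho)-\eta\int g_\rho\log g_\rho\,d\rho\le L(\rho).
\end{aligned}
\end{equation}
Both follow from Jensen's inequality for the probability measures
proportional to $\psi_{X_i}\rho$; see Appendix~A of the supplement to
\citet{W26}. The second also uses $1-\eta+\eta g\ge g^\eta$ and
$\int g_\rho\,d\rho=1$.

\section{The data set}\label{sec:data}
\subsection{Construction}
Put
\[
 \ell=\lceil1000\sqrt{\log K}\,\rceil,\quad \delta=e^{-\ell^2},\quad
 b=K^{-15}\delta,\quad \gamma=\delta^{5/4},\quad V=K^{-3},\quad
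 \omega=2\delta^{60}.
\]
Throughout, $K$ is large, and $C$ and $O(\cdot)$ denote absolute constants.
We often use
\[
 K^{-2\cdot10^6}\le\delta\le K^{-10^6},\qquad e^{C\ell}=K^{o(1)}.
\]
Two points at distance $s\ell$ have kernel value $\delta^{s^2/2}$. The data
lie in $\R^3\times\{0\}$, and we list three coordinates. The letter $u$
always denotes the first coordinate of a point. Let
\[
 \Lambda(u)=1-bV\Bigl(2-\frac u{2\ell}\Bigr).
\]

Each distinct observation $y$ is assigned a target coefficient $\bar c_y>0$.
\begin{itemize}
\item The \emph{heavy points} are $H_j=(0,0,2j\ell)$ for $-1\le j\le2K+1$,
with coefficient $1$.
\item The \emph{timer} is the point $A_0=(0,10\ell,-2\ell)$, with coefficient
$1-\gamma$.
\item The \emph{links} are the points $A_j=(0,10\ell,2j\ell)$ for
$j=2,4,\ldots,2K$, with coefficient $1-b$.
\item The \emph{gates} are the segments
$A_j=\{(u,10\ell,2j\ell):|u|\le2\ell\}$ for $j=1,3,\ldots,2K-1$. Each carries
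observations at $u=i/\ell$ for the integers $|i|\le2\ell^2$, with
coefficients $\Lambda(i/\ell)/(\ell\sqrt{2\pi})-b\mathbf1_{\{i=0\}}$.
\item The \emph{sensors} are $Y_j=(0,11\ell,(2j+1)\ell)$ for $0\le j\le2K$,
with coefficient $K^{-15}$.
\end{itemize}
We call $A_0,\ldots,A_{2K}$ the \emph{light anchors}. An \emph{anchor} is a
light anchor or a heavy point. Sensors are not anchors. Write $d_A(x)$ for
the distance from $x$ to the anchor $A$.

Put $\bar a_y=1$ for heavy points, and $\bar a_y=\sum_j\psi_y(H_j)$ for all
other observations. Then
\begin{equation}\label{eq:abar}
 \bar a_y=\delta^{50}e^{-u^2/2}(1+O(\delta^2))\ \text{ on light anchors},
 \qquad \bar a_{Y_j}=\delta\omega\,(1+O(\delta^4)).
\end{equation}
Let $Q=\lceil\delta^{-70}\rceil$. The data set contains
$\lfloor Q\bar c_y\bar a_y\rfloor$ copies of $y$. Let $q_y$ be this
multiplicity divided by $Q$, and put $Z=\sum_yq_y$. Since
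$\bar c_y\bar a_y\ge\delta^{62}$,
\begin{equation}\label{eq:q}
 (1-\delta^8)\bar c_y\bar a_y\le q_y\le\bar c_y\bar a_y,\qquad q_{H_j}=1,
 \qquad Z-(2K+3)=\sum_{y\text{ not heavy}}q_y\le CK\delta^{50}.
\end{equation}
Thus $N=QZ$, and the three size bounds in Theorem~\ref{thm:main} hold.

We work with the measures $\mu_n=Z\rho_n$ and $\wt\mu_n=Z\wt\rho_n$. For a
measure $\nu$ of mass $Z$, put
\[
 a_y(\nu)=\int\psi_y\,d\nu,\qquad c_y(\nu)=\frac{q_y}{a_y(\nu)},\qquad
 g_\nu=\sum_yc_y(\nu)\psi_y.
\]
This is the score of $\nu/Z$. When $\nu$ is clear, we write $g$ for $g_\nu$
and $g_A$ for the part of the sum over the observations on the anchor $A$.
A \emph{trajectory} is a sequence with $x_{n+1}=T_n(x_n)$. Step $n$
multiplies its weight by $h_n(x_{n+1})$.

\subsection{The profile of a gate}
Let $\varphi$ be the standard normal density, and put
\[
 F(u)=\frac1\ell\sum_{|i|\le2\ell^2}\Lambda(i/\ell)\,\varphi(u-i/\ell).
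\]
If $A$ is a gate and $x$ has distance $v$ from the line through $A$, then
\begin{equation}\label{eq:gateprofile}
 \sum_{y\in A}\bar c_y\psi_y(x)=\bigl(F(u)-be^{-u^2/2}\bigr)e^{-v^2/2}.
\end{equation}
On a waiting gate, the two adjacent sensors will restore the term
$be^{-u^2/2}$.

\begin{lemma}\label{lem:F}
We have $F\le1-0.9bV$ on $\R$, $F(0)=1-2bV+O(\delta^2)$, and
\begin{equation}\label{eq:slope}
 F'(u)\ge\frac{bV}{3\ell}\qquad(-2\ell-1/\ell\le u\le\ell/5).
\end{equation}
Every anchor $A$ satisfies
$\sum_{y\in A}\bar c_y\psi_y(x)\le e^{-d_A(x)^2/2}$ for all $x$.
\end{lemma}

\begin{proof}
Let $\Theta(u)=\ell^{-1}\sum_{i\in\mathbb Z}\varphi(u-i/\ell)$. Poisson
summation gives
$\Theta(u)=\sum_{k\in\mathbb Z}\delta^{2\pi^2k^2}\cos(2\pi k\ell u)$. So
$\Theta-1$, $\Theta'$ and $\Theta''$ are $O(\delta^{19})$. Since
$0<\Lambda\le1-bV$ on $[-2\ell,2\ell]$, the upper bound on $F$ follows.

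If the sum defining $F$ is extended to all integers, it equals
$\Lambda\Theta+\Lambda'\Theta'$. At $u=0$ the added terms total
$O(\delta^2)$. Now take $u$ as in \eqref{eq:slope}. The added terms on the
left have nonpositive derivative, except those with $\Lambda(i/\ell)<0$.
These have $i/\ell<-1/b$ and contribute $O(\delta^2)$. The added terms on the
right are centered at distance at least $1.8\ell$ from $u$, so they
contribute $O(\delta^{1.6})$ to the derivative. Hence
$F'(u)\ge bV/(2\ell)-O(\delta^{1.6})$.

For $|u|>2\ell$, termwise comparison with the nearer endpoint gives
$F(u)\le e^{-(|u|-2\ell)^2/2}$. With \eqref{eq:gateprofile}, this proves the
last assertion for gates. For points it is immediate.
\end{proof}

\subsection{One transport step}
Put $R=7\sqrt{\log K}$. Let $\zeta_A=\delta^{1.9}$ for heavy points and
$\zeta_A=\delta^{0.9}$ for light anchors.

\begin{lemma}\label{lem:step}
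Let $\nu$ have mass $Z$, with $c_y(\nu)\le K^{13}\bar c_y$ for all $y$.
Let $T=\mathrm{id}+\eta\nabla g$ and $\wt\nu=T_\#\nu$.
\begin{enumerate}[(i)]
\item We have $g+|\nabla g|\le C\max_yc_y/\bar c_y$. If $d_A(x)\ge R-1$ for
every anchor, then $g(x)\le CK^{-2}$.
\item If $d_A(x)\le R$, then $g-g_A$ and $|\nabla(g-g_A)|$ are at most
$\zeta_Ae^{-u^2/2}$ at $x$. The other anchors contribute at most
$\delta^{1.9}$ to each of these quantities.
\item If $d_A(x)\le R$ and $\eta g(x)\le1$, then
\[
 d_A(Tx)\le(1-\eta g_A(x))\,d_A(x)+\eta\zeta_Ae^{-u^2/2}.
\]
\item If also $c_y(\wt\nu)\le K^{13}\bar c_y$ for all $y$, and
$\Delta:=\sup_x|Tx-x|\le\ell$, then
\[
 g_{\wt\nu}(Tx)\le e^{C\ell\Delta}g_\nu(x)+\delta\qquad(x\in\R^d).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The data lie in a three-dimensional subspace, and the coefficients
$\bar c_y$ in any unit ball have a bounded sum. This gives the first bound.
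In the second, the sensors contribute $O(K^{-2})$. By Lemma~\ref{lem:F},
each of the $O(K)$ anchors contributes at most $K^{13}e^{-(R-1)^2/2}\le K^{-5}$.

(ii) Consider distances in the coordinates other than $u$. Distinct anchors
are at least $2\ell$ apart, and distinct gates at least $4\ell$. Sensors are
at least $\sqrt2\ell$ from light anchors and $11\ell$ from heavy points.
Since $R\le0.007\ell$, the separations $\sqrt2\ell$, $2\ell$ and $4\ell$
bound $\psi_y(x)$ by $\delta^{0.98}$, $\delta^{1.98}$ and $\delta^{7.9}$.
If $y$ is not on a gate, there is an additional factor $e^{-u^2/2}$. If $y$
is on a gate, we use $e^{-u^2/2}\ge K^{-25}$ when $A$ is a point and
$e^{-u^2/2}\ge\delta^{2.1}$ when $A$ is a gate. The coefficients, the
summation and the differentiation cost a factor of at most $K^{17}$.

(iii) We have $x+\eta\nabla g_A(x)=(1-\eta g_A(x))x+\eta g_A(x)\bar y$, where
$\bar y$ is an average of observations on $A$. Since $A$ is convex,
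$\bar y\in A$. Now use (ii) and the fact that $d_A$ is convex and
$1$-Lipschitz.

(iv) Let $\pi_y=\psi_y\nu/a_y(\nu)$. Then
$\int e^{|x-y|^2/2}\,d\pi_y=Z/a_y(\nu)\le\delta^{-63}$, so
$\int|x-y|\,d\pi_y\le C\ell$. By Jensen's inequality,
\[
 \frac{a_y(\wt\nu)}{a_y(\nu)}
 \ge\int e^{-\Delta|x-y|-\Delta^2/2}\,d\pi_y\ge e^{-C\ell\Delta}.
\]
If $|x-y|\le10\ell$, then $\psi_y(Tx)\le e^{10\ell\Delta}\psi_y(x)$. The
remaining observations are at least $9\ell$ from $Tx$, and they contribute
less than $\delta$ in total.
\end{proof}

\section{Concentration near the anchors}\label{sec:conc}
Assume \eqref{eq:spread} and \eqref{eq:steps}. Later step sizes do not affect
a given iterate, so we may also assume that $t_n\to\infty$.

The \emph{core} of an anchor is $\cC_A=\{d_A\le r_A\}$, where
$r_A=\delta^{-0.1}\zeta_A$. The radius is $\delta^{1.8}$ for heavy points and
$\delta^{0.8}$ for light anchors. Write $\cC_j$ for the core of $A_j$.
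Let $\sigma(\nu)$ be the mass outside all cores, which we call the
\emph{stray mass}. Let $W(\nu)$ be the mass outside $\bigcup_jB(H_j,1)$.
A measure $\nu$ of mass $Z$ is \emph{regular} if
\begin{equation}\label{eq:regular}
 \min_j\nu(\cC_{H_j})\ge1-10\delta^{1.9},\qquad
 \sigma(\nu)\le2\delta^{52.1},\qquad W(\nu)\le K^2\delta^{50}.
\end{equation}

We record two bounds for the reweighting step. First, suppose that
$B\subseteq B(H_j,1)$, $\wt\mu_n(B)\ge\beta$ and
$\int_{B^c}\psi_{H_j}\,d\wt\mu_n\le s$. Keep only the term of $H_j$ in the
score. Since $\psi_{H_j}\ge1/2$ on $B$,
\begin{equation}\label{eq:heavy}
 \mu_{n+1}(B)\ge(1-\eta_n)\beta+\eta_n\frac{\beta}{\beta+2s}.
\end{equation}
If $\beta\ge1/2$ and $s\le2\delta^{1.9}$, this gives
\begin{equation}\label{eq:heavy2}
 1-\mu_{n+1}(B)\le(1-\eta_n)(1-\beta)+8\eta_n\delta^{1.9}.
\end{equation}
Second, let $E$ be the set of points farther than $1$ from every anchor. If
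$c_y(\wt\mu_n)\le K^{13}\bar c_y$ for all $y$, then
\begin{equation}\label{eq:W}
 W(\mu_{n+1})\le(1-\eta_n+\eta_n\delta)\,W(\wt\mu_n)
 +C\eta_n\bigl(K\delta^{50}+K^{13}\wt\mu_n(E)\bigr).
\end{equation}
Indeed, an observation $y$ contributes at most $q_y$ to the integral of the
score over any set. We use this and \eqref{eq:q} for the observations that
are not heavy. The heavy terms of the score are at most $\delta$ within
distance $1$ of a light anchor, and at most $CK^{13}$ on $E$.

\subsection{The initial phase}
Let $n_*$ be the first index with $t_n\ge54\ell^2$. All steps before $n_*$
are at most $K^{-30}$.

\begin{lemma}\label{lem:initial}
The measure $\mu_{n_*}$ is regular, and $\sigma(\mu_{n_*})\le\delta^{52.1}$.
If $A$ is the timer or a link, then $\mu_{n_*}(d_A\le2)\ge\delta^{54.1}$.
Moreover, $\eta_ng_{\mu_n}\le1$ for $n<n_*$.
\end{lemma}

\begin{proof}
Put $\beta_n=\min_j\mu_n(B(H_j,1))$ and
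\[
 e_n(x)=\min\Bigl\{R-1,\ \min_A\,(d_A(x)-\zeta_At_n)_+\Bigr\}.
\]
We show by induction for $n\le n_*$ that
\begin{equation}\label{eq:ind0}
 \beta_n\ge K^{-12},\qquad \int e_n\,d\mu_n\le ZRe^{-(1-1/K)t_n}.
\end{equation}
This holds for $n=0$, because \eqref{eq:spread} gives $\beta_0\ge2K^{-9}$.

Assume \eqref{eq:ind0} up to $n<n_*$. The unit ball around the heavy point
nearest to $y$ gives $a_y(\mu_n)\ge K^{-12}e^{-C\ell}\bar a_y$. So
Lemma~\ref{lem:step} applies to $\mu_n$, with $\eta_ng\le1$ and
$\Delta\le CK^{-17}$. On $B(H_j,1)$ we have $g_{H_j}\ge1/(2Z)$, so part (iii)
shows that $T_n$ maps this ball into itself. Hence $\wt\mu_n$ satisfies the
same coefficient bound, and part (iv) gives
$g_{\wt\mu_n}(T_nx)\le g_{\mu_n}(x)+K^{-2}$.

Suppose that $e_n(x)<R-1$, and let $A$ attain the minimum in its definition.
Then $d_A(x)\le R$. Parts (iii) and (ii) give
\[
 e_{n+1}(T_nx)\le(1-\eta_ng_A(x))\,e_n(x),\qquad
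 h_n(T_nx)\le1-\eta_n+\eta_ng_A(x)+\eta_n/K.
\]
If instead $e_n(x)=R-1$, then $e_{n+1}(T_nx)\le e_n(x)$, and part (i) gives
$h_n(T_nx)\le1-\eta_n+\eta_n/K$. In both cases,
\[
 h_n(T_nx)\,e_{n+1}(T_nx)\le e^{-(1-1/K)\eta_n}e_n(x).
\]
This proves the second bound in \eqref{eq:ind0} at $n+1$.

Since $e_{n+1}\circ T_n\le e_n$, and $e_{n+1}\ge1/2$ on $E$, we also have
$\wt\mu_n(E)\le K^{3/2}e^{-t_n}$. So \eqref{eq:heavy} holds for
$B=B(H_j,1)$ with $\beta=\beta_n$ and $s=K^{3/2}e^{-t_n}+\delta^{1.9}$.
While $t_n<2\log K$, the bound $\beta_{n+1}\ge(1-\eta_n)\beta_n$ keeps
$\beta_{n+1}\ge K^{-11}$. Afterwards $s\le1/10$, and \eqref{eq:heavy} gives
\[
 \beta_{n+1}\ge\min\{(1+0.4\eta_n)\beta_n,\ 1/2\}.
\]
This completes the induction.

For $t_n\ge2\ell^2$ we have $\beta_n\ge1/2$ and $s\le2\delta^{1.9}$. Iterating
\eqref{eq:heavy2} gives $\beta_{n_*}\ge1-9\delta^{1.9}$. Outside the cores,
$e_{n_*}\ge\delta^{1.8}/2$. So \eqref{eq:ind0} gives
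$\sigma(\mu_{n_*})\le K^{3/2}\delta^{54-1.8}\le\delta^{52.1}$. Transport does
not increase $W$, so iterating \eqref{eq:W} gives
\[
 W(\mu_{n_*})\le CK\delta^{50}+CK^{15}\ell^2\delta^{54}\le K^2\delta^{50}.
\]
Thus $\mu_{n_*}$ is regular.

Finally, a trajectory that starts within distance $1$ of a light anchor $A$
has $d_A(x_n)\le1+\zeta_At_n\le2$ for $n\le n_*$. Its weight is multiplied by
at least $\prod_{n<n_*}(1-\eta_n)\ge\delta^{54}/2$. Now use
\eqref{eq:spread}.
\end{proof}

\subsection{Invariance of the cores}
Let $\nu$ be regular. By \eqref{eq:q} and \eqref{eq:regular}, every heavy
core has mass $1+O(K\delta^{1.9})$. Its radius is $\delta^{1.8}$. Therefore,
for every observation $y$,
\begin{equation}\label{eq:fit}
 a_y(\nu)=\bar a_y\bigl(1+O(\delta^{1.7})\bigr)
 +\int_{\R^d\setminus\bigcup_j\cC_{H_j}}\psi_y\,d\nu,\qquad
 c_y(\nu)\le\bigl(1+O(\delta^{1.7})\bigr)\bar c_y.
\end{equation}
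Lemmas~\ref{lem:F} and~\ref{lem:step} now give
\begin{equation}\label{eq:gbound}
 g\le1+2\delta^{0.9},\qquad|\nabla g|\le C,\qquad
 g(x)\le\tfrac12\quad\text{if }\min_Ad_A(x)>2.
\end{equation}
On each anchor, the observation with first coordinate zero has
$\bar c_y\ge1/(3\ell)$ and $a_y(\nu)\le2K^2\bar a_y$. Hence
$g_A(x)\ge K^{-3}e^{-u^2/2}$ when $d_A(x)\le2$. For $\eta\le1/2$,
Lemma~\ref{lem:step}(iii) yields
\begin{equation}\label{eq:contract}
 d_A(Tx)\le(1-\eta g_A(x))\,d_A(x)+\eta g_A(x)\,r_A/2\qquad(d_A(x)\le2).
\end{equation}
So $T$ maps $\{d_A\le r\}$ into itself for every $r\in[r_A,2]$. In
particular, $T_\#\nu$ is regular and has no more stray mass than $\nu$.

\begin{lemma}\label{lem:cores}
For all $n\ge n_*$, the measures $\mu_n$ and $\wt\mu_n$ are regular, and
$T_n$ maps each core into itself. If $t_n\ge K^3$, then
\begin{equation}\label{eq:stray}
 \sigma(\wt\mu_n)\le\sigma(\mu_n)\le e^{-t_n/3}.
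\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\mu_i$ is regular for $n_*\le i\le n$. Then so is $\wt\mu_i$.
Apply \eqref{eq:heavy2} to the heavy cores, with
$s=\sigma(\wt\mu_n)+\delta^{1.9}$. This gives the first condition in
\eqref{eq:regular} for $\mu_{n+1}$. The third follows from \eqref{eq:W}.

For the second, consider a trajectory with $x_{n+1}$ outside the cores. It
has been outside them since $n_*$. Call a step $i\in[n_*,n]$ \emph{active} if
$g_{\wt\mu_i}(x_{i+1})>1/2$. By \eqref{eq:gbound} and \eqref{eq:contract},
the trajectory stays within distance $2$ of one anchor $A$ after its first
active step, and $d_A$ does not increase along it.

At every later active step, Lemma~\ref{lem:step}(iv) and (ii) give
$g_A(x_i)\ge e^{-C\ell}\ge1/K$. Since $d_A(x_i)>r_A$, such a step multiplies
$d_A$ by at most $1-\eta_i/(2K)$. The total length of the active steps is
therefore at most $1/2+2K\log(2/r_A)\le K^2$.

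An active step multiplies the weight by at most $1+2\eta_i\delta^{0.9}$.
Any other step multiplies it by at most $1-\eta_i/2$. Hence
\[
 \sigma(\mu_{n+1})\le2\sigma(\mu_{n_*})
 \exp\bigl\{-\tfrac12(t_{n+1}-t_{n_*}-K^2)_+\bigr\}.
\]
This completes the induction and proves \eqref{eq:stray}.
\end{proof}

By Lemma~\ref{lem:initial} and \eqref{eq:gbound}, $\eta_ng_{\mu_n}\le1$ at
every step. So \eqref{eq:descent} shows that $L(\rho_n)$ is nonincreasing.

\subsection{The masses of the light anchors}
For $1\le j\le2K$ and $n\ge n_*$, let $\omega z_j(n)$ be the $\mu_n$-mass of
the trajectories that eventually lie in $\cC_j$. Transport does not change
this mass. It differs from $\mu_n(\cC_j)$ and from $\wt\mu_n(\cC_j)$ by at
most $\sigma(\mu_n)$. By \eqref{eq:gbound} and \eqref{eq:stray}, for
$t_n\ge K^3$,
\begin{equation}\label{eq:z}
 z_j(n+1)-z_j(n)=\frac{\eta_n}\omega
 \Bigl\{\int_{\cC_j}(g_{\wt\mu_n}-1)\,d\wt\mu_n+O(e^{-t_n/3})\Bigr\}.
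\end{equation}
Put $\tau_1=K^4/b$.

\begin{lemma}\label{lem:masses}
If $t_n\ge\tau_1$, then
\[
 \sum_{j=1}^{2K}z_j(n)\le K^5,\qquad
 \mu_n(\cC_0)\ge\delta^{55}e^{-10\gamma t_n},\qquad
 z_j(n)\ge e^{-10bt_n}\quad\text{for every link }A_j.
\]
\end{lemma}

\begin{proof}
On the core of a gate or link, the anchors contribute at most $1-bV/2$ to
the score. This follows from \eqref{eq:fit} and Lemmas~\ref{lem:F}
and~\ref{lem:step}(ii). The sensors contribute at most
$\sum_jq_{Y_j}\le3Kb\omega$ to the integral of the score. So for
$t_n\ge K^3$, the sum $z=\sum_jz_j$ satisfies
\[
 z(n+1)\le(1-\eta_nbV/2)\,z(n)+4\eta_nKb.
\]
For $t_n\ge\tau_1$, this gives $z(n)\le8K^4+(Z/\omega)e^{-K/3}\le K^5$.

Now let $A$ be the timer or a link. Its coefficient is $1-\lambda$, where
$\lambda=\gamma$ or $\lambda=b$. Call a step $i\ge n_*$ \emph{low} if
$\wt\mu_i(\cC_A)\le\lambda\delta^{50}$. In that case also
$\mu_i(\cC_A)\le\lambda\delta^{50}$. The stray mass and the other light cores
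contribute at most $\delta^{51.9}$ to the fitted value at $A$. By
\eqref{eq:fit}, at a low step the coefficient of $A$ is at least $1-4\lambda$
for both $\mu_i$ and $\wt\mu_i$.

Consider a trajectory with $d_A\le2$, and put $v_i=(d_A(x_i)-r_A)_+$. At a
low step we have $g_A(x_i)\ge1/10$, so \eqref{eq:contract} gives
$v_{i+1}\le(1-\eta_i/10)v_i$. Since $h_i\ge1/2$ and $r_A^2\le\lambda$,
\[
 \log h_i(x_{i+1})\ge-2\eta_i\bigl(4\lambda+d_A(x_{i+1})^2/2\bigr)
 \ge-\eta_i(10\lambda+2v_{i+1}^2).
\]
Thus a run of consecutive low steps of total length $t$ multiplies the weight
by at least $C^{-1}e^{-10\lambda t}$.

The set $\{d_A\le2\}$ has mass at least $\delta^{54.1}$ at $n_*$. After any
step that is not low, it has mass at least
$\lambda\delta^{50}/2\ge\delta^{54.1}$. Hence
$\mu_n(d_A\le2)\ge C^{-1}\delta^{54.1}e^{-10\lambda t_n}$ for all $n\ge n_*$.
Subtracting the stray mass gives
$\mu_n(\cC_A)\ge\delta^{55}e^{-10\lambda t_n}$ for $t_n\ge\tau_1$. Finally,
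$\omega\le\delta^{55}$.
\end{proof}

\section{A cascade of delays}\label{sec:chain}
\subsection{The score on the cores}
Let $t_n\ge\tau_1$, and let $\nu$ be $\mu_n$ or $\wt\mu_n$. The masses seen
by the sensors are
\[
 m_0=\frac1{\delta\omega}\int_{\cC_0}\psi_{Y_0}\,d\nu,\qquad
 m_j=\frac1\omega\int_{\cC_j}e^{-u^2/2}\,d\nu\quad(1\le j\le2K),\qquad
 m_{2K+1}=0.
\]
For gates, $m_j\le z_j(n)$. For links, $m_j=z_j(n)+O(\delta)$. For
$0\le j\le2K$, put
\[
 s_j=1+m_j+m_{j+1},\qquad p_j=\frac1{s_j}-\frac12\in[-\tfrac12,\tfrac12].
\]
Thus $p_j=0$ when the sensor $Y_j$ lies between an empty gate and a link of
mass $\omega$.

\begin{lemma}\label{lem:reduced}
On the core of a link $A_j$,
\begin{equation}\label{eq:link}
 g_\nu=1+b(p_{j-1}+p_j)+O(\delta^{1.6}).
\end{equation}
On the core of a gate $A_j$,
\begin{align}
 g_\nu&=F(u)+be^{-u^2/2}(p_{j-1}+p_j)+O(\delta^{1.6}),\label{eq:gate}\\
 \partial_ug_\nu&=F'(u)-bue^{-u^2/2}(p_{j-1}+p_j)+O(\delta^{1.6}).
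 \label{eq:velocity}
\end{align}
\end{lemma}

\begin{proof}
We use \eqref{eq:fit}. The stray mass is smaller than $\delta^{100}$.
The gate and link cores have total mass at most $K^5\omega$, and the timer
core has mass at most $K^2\delta^{50}$.

Let $y$ lie on a gate or link. Then $\bar a_y\ge\delta^{52}$, and $y$ is at
least $4\ell$ from the timer. So the integral in \eqref{eq:fit} is
$O(\delta^5\bar a_y)$, and $c_y=\bar c_y(1+O(\delta^{1.7}))$.

Next consider the sensor $Y_j$. On the core of an adjacent gate or link,
\begin{equation}\label{eq:sensor}
 \psi_{Y_j}(x)=\delta e^{-u^2/2}\bigl(1+O(\ell\delta^{0.8})\bigr).
\end{equation}
On the other gate and link cores, $\psi_{Y_j}\le2\delta^5$. On the timer core,
$\psi_{Y_j}\le2\delta^{13}$ for $j\ge1$. So the timer contributes
$O(K^2\delta^{63})$ to the fitted values of these sensors. Since
$\delta\omega=2\delta^{61}$, we obtain
\[
 a_{Y_j}=\delta\omega\bigl(s_j+O(\delta^{0.7})\bigr),\qquad
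 \delta c_{Y_j}=b\bigl(\tfrac12+p_j\bigr)+O(\delta^{1.7})
 \qquad(0\le j\le2K).
\]

On $\cC_j$, the two adjacent sensors therefore contribute
$be^{-u^2/2}(1+p_{j-1}+p_j)+O(\delta^{1.7})$ to the score. The squared core
radius is $\delta^{1.6}$. Up to $O(\delta^{1.6})$, the observations on $A_j$
contribute $1-b$ for a link and $F(u)-be^{-u^2/2}$ for a gate. All other
observations contribute $O(\delta^{1.9})$. This proves \eqref{eq:link} and
\eqref{eq:gate}.

Differentiation in $u$ multiplies the term of $y$ by the difference of the
first coordinates. The errors for the observations on $A_j$ are termwise
relative errors, and $\sum_y\bar c_y|x-y|\psi_y(x)\le C$. The errors for the
adjacent sensors carry the factor $e^{-u^2/2}$. With
Lemma~\ref{lem:step}(ii), this gives \eqref{eq:velocity}.
\end{proof}

All errors in Lemma~\ref{lem:reduced} are smaller than $bK^{-100}$.

\subsection{The resting state of the chain}
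The $k$th gate is $A_{2k-1}$. For $1\le k\le K$, define
\[
 \Phi_k(n)=\sum_{i=k}^K\bigl\{z_{2i-1}(n)+z_{2i}(n)-1-\log z_{2i}(n)\bigr\},
 \qquad\kappa=K^{-10}.
\]
Each summand is nonnegative, so $\Phi_{k+1}\le\Phi_k$. If
$\Phi_k(n)\le\kappa$, then from the $k$th gate onward the gates have
$z_j\le\kappa$ and the links have $|z_j-1|\le2K^{-5}$. Thus, for
$t_n\ge\tau_1$ and $\nu=\mu_n$,
\begin{equation}\label{eq:rest}
 \Phi_k(n)\le\kappa\quad\Longrightarrow\quad
 |p_j|\le K^{-5}\quad(2k-1\le j\le2K).
\end{equation}
The next lemma shows that this part of the chain can be disturbed only
through mass near the center of the $k$th gate.

\begin{lemma}\label{lem:lyap}
Let $t_n\ge\tau_1$. If $m_{2k-1}p_{2k-2}\le K^{-20}$ for $\nu=\wt\mu_n$, then
\[
 \Phi_k(n+1)\le\max\{\kappa,\ \Phi_k(n)-\eta_nbK^{-14}\}.
\]
\end{lemma}

\begin{proof}
Evaluate $m_j$, $s_j$ and $p_j$ at $\wt\mu_n$. For a gate, \eqref{eq:z},
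\eqref{eq:gate} and Lemma~\ref{lem:F} give
\[
 z_j(n+1)-z_j(n)\le\eta_nb\bigl\{m_j(p_{j-1}+p_j)-\tfrac V2z_j(n)
 +K^{-90}\bigr\}.
\]
For a link, \eqref{eq:z} and \eqref{eq:link} give $z_j(n+1)=(1+\xi)z_j(n)$,
where $\xi=\eta_nb\{p_{j-1}+p_j+O(K^{-100})\}$. Here the bound
$z_j(n)\ge e^{-10bt_n}$ absorbs the stray term. The quantity
$z_j-1-\log z_j$ increases by at most $(z_j(n)-1)\xi+\xi^2$, and hence by at
most
\[
 \eta_nb\bigl\{(m_j-1)(p_{j-1}+p_j)+K^{-90}\bigr\}.
\]

Sum these bounds and collect the coefficient of each $p_j$. Every sensor
$Y_j$ with $j\ge1$ is adjacent to exactly one link, and
$p_j(m_j+m_{j+1}-1)=-(s_j-2)^2/(2s_j)$. Therefore
\[
 \Phi_k(n+1)-\Phi_k(n)\le\eta_nb\,\{m_{2k-1}p_{2k-2}-\mathcal D+K^{-80}\},
\]
where
\[
 \mathcal D=\frac V2\sum_{i=k}^Kz_{2i-1}(n)
 +\sum_{j=2k-1}^{2K}\frac{(s_j-2)^2}{2s_j}.
\]
If $\mathcal D\ge V\kappa/8$, then $\Phi_k$ decreases by at least
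$\eta_nbK^{-14}$.

Otherwise the gates contribute at most $\kappa/4$ to $\Phi_k(n)$. Each $s_j$
in the sum is at most $3$, so $\sum_j(s_j-2)^2\le V\kappa$. For a link,
$z_j(n)-1=(s_j-2)-m_{j+1}+O(\delta)$. So the links contribute
$O(V\kappa+\kappa^2)\le\kappa/4$. Thus $\Phi_k(n)\le\kappa/2$, and
$\Phi_k(n+1)\le\kappa/2+b\le\kappa$.
\end{proof}

\subsection{Growth of the waiting times}
Put
\[
 \tau_2=K^{21}/b,\qquad S_k=\gamma^{-1}\delta^{-(k-1)/2}\quad(1\le k\le K).
\]
Note that $S_1\ge4\tau_2$.

\begin{proposition}\label{prop:cascade}
For $1\le k\le K$, we have $\Phi_k(n)\le\kappa$ whenever
$\tau_2\le t_n\le S_k$.
\end{proposition}

\begin{proof}
\emph{The timer lets the chain come to rest.} On $\cC_0$ we have
$\psi_{Y_0}\ge\delta^5/2$. For $\tau_1\le t_n\le S_1$,
Lemma~\ref{lem:masses} gives $\wt\mu_n(\cC_0)\ge e^{-10}\delta^{55}$. So
$m_0\ge1$ and $p_0\le0$, and Lemma~\ref{lem:lyap} applies with $k=1$. At the
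first index with $t_n\ge\tau_1$, Lemma~\ref{lem:masses} gives
$\Phi_1(n)\le K^6$. Within a further time $K^{20}/b+1$, the value falls to at
most $\kappa$. It stays there until time $S_1$. This proves the case $k=1$.

Assume the assertion for some $k<K$, and consider the next gate $A_j$, where
$j=2k+1$. Split its core into
\[
 \cC^-=\cC_j\cap\{u<\ell/10\},\qquad\cC^+=\cC_j\cap\{u\ge\ell/10\}.
\]

\emph{Trajectories never leave $\cC^+$.} Let $t_n\ge\tau_1$. For
$\ell/10\le u\le\ell/5$ we have $ue^{-u^2/2}\le\ell\delta^{1/200}\le K^{-100}$.
So \eqref{eq:slope} and \eqref{eq:velocity} give $\partial_ug_{\mu_n}>0$
there, whatever the values of $p_{j-1}$ and $p_j$. A point with $u>\ell/5$
moves by at most $C<\ell/10$ in one step. Hence $T_n(\cC^+)\subseteq\cC^+$.

\emph{Transport empties $\cC^-$.} Let $n_1$ be the first index with
$t_n\ge S_k/2$, and let $n_2$ be the last index with $t_n\le S_k$. For
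$n_1\le n\le n_2$, the induction hypothesis and \eqref{eq:rest} give
$|p_{j-1}|+|p_j|\le2K^{-5}$. By \eqref{eq:slope} and \eqref{eq:velocity},
\[
 \partial_ug_{\mu_n}\ge\frac{bV}{4\ell}\quad\text{on }\cC^-.
\]
The set $\cC^-$ has length less than $3\ell$, and
$t_{n_2}-t_{n_1}\ge S_k/2-1>12\ell^2/(bV)$. So every trajectory that is in
$\cC_j$ at $n_1$ is in $\cC^+$ from $n_2$ onward.

\emph{The remaining mass grows slowly.} All cores are invariant. A trajectory
that lies in $\cC^-$ at or after $n_2$ must therefore have been outside all
cores at $n_1$. By \eqref{eq:stray}, these trajectories then had total mass
at most $e^{-S_k/6}$. By \eqref{eq:gbound}, for $n\ge n_2$ and
$t_n\le S_{k+1}$,
\[
 \wt\mu_n(\cC^-)\le\exp\{-S_k/6+2\delta^{0.9}S_{k+1}\}\le e^{-S_k/7}.
\]
On $\cC^+$ we have $e^{-u^2/2}\le\delta^{1/200}$. So at $\wt\mu_n$,
\[
 m_{2k+1}\le\omega^{-1}e^{-S_k/7}+K^5\delta^{1/200}\le K^{-20}.
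\]
For $\tau_2\le t_n\le S_k$ we already have
$\Phi_{k+1}(n)\le\Phi_k(n)\le\kappa$. Starting from $n_2$,
Lemma~\ref{lem:lyap} preserves this bound until time $S_{k+1}$.
\end{proof}

\section{The likelihood gap}\label{sec:gap}
It remains to show that the last gate and link cannot be at rest in a nearly
optimal measure.

\begin{lemma}\label{lem:violate}
If $t_n\ge\tau_1$ and $\Phi_K(n)\le\kappa$, then
$\sup_xg_{\mu_n}(x)>1+\delta^{70}$.
\end{lemma}

\begin{proof}
Suppose that $g=g_{\mu_n}\le1+\delta^{70}$. Since $\int(g-1)\,d\mu_n=0$,
\begin{equation}\label{eq:slack}
 \int(1-g)_+\,d\mu_n\le Z\delta^{70}\le\delta^{69}.
\end{equation}
We draw three conclusions.
\begin{enumerate}[(a)]
\item Every other observation is at least $3\ell$ from the timer. So
\eqref{eq:fit} gives $g\le1-\gamma/2$ on $\cC_0$. By \eqref{eq:slack},
$\mu_n(\cC_0)\le\delta^{67}$, and hence $m_0\le\delta$.
\item For a gate $A_j$, evaluate \eqref{eq:gate} at its center. By
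Lemma~\ref{lem:F}, $p_{j-1}+p_j\le3V$.
\item For a link $A_j$ with $m_j\ge1/2$, we have $p_{j-1}+p_j\ge-V$.
Otherwise, by \eqref{eq:link}, its core would contribute at least
$\omega bV/4>\delta^{62}$ to \eqref{eq:slack}.
\end{enumerate}

We move backward along the chain. For $1\le i\le K$ and $j=2K+1-2i$, we claim
that
\begin{equation}\label{eq:back}
 p_j\ge-4iV,\qquad m_j\le45iKV.
\end{equation}
For $i=1$, this follows from $\Phi_K(n)\le\kappa$ and \eqref{eq:rest}.
Assume \eqref{eq:back} for some $i$. By (b), $p_{j-1}\le(4i+3)V\le5KV$.
Since $K^2V=1/K$, it follows that
\begin{equation}\label{eq:back2}
 s_{j-1}\ge2-20KV,\qquad m_{j-1}=s_{j-1}-1-m_j\ge\tfrac12.
\end{equation}
If $i<K$, then $A_{j-1}$ is a link, and (c) gives $p_{j-2}\ge-4(i+1)V$.
Hence $s_{j-2}\le2+25KV$, and
\[
 m_{j-2}=m_j+s_{j-2}-s_{j-1}\le m_j+45KV.
\]
This is \eqref{eq:back} for $i+1$. At $i=K$, \eqref{eq:back2} gives
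$m_0\ge1/2$, which contradicts (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n'$ be the last index with $t_{n'}\le S_K$, and put $\rho=\rho_{n'}$ and
$\varepsilon=\delta^{70}$. The score is continuous and vanishes at infinity.
By Proposition~\ref{prop:cascade} and Lemma~\ref{lem:violate}, there is a
point $x$ with $g_\rho(x)=1+\varepsilon$.

Put $v_i=\psi_{X_i}(x)/\int\psi_{X_i}\,d\rho$. These numbers are positive
with mean $1+\varepsilon\le2$, so $N^{-1}\sum_iv_i^2\le4N$. For
$0\le t\le1/2$, the inequality $1-t+tv\ge(1-t)(1+tv)$ gives
\[
 L(\rho)-L\bigl((1-t)\rho+t\delta_x\bigr)
 \ge\log(1-t)+\frac1N\sum_i\log(1+tv_i)\ge t\varepsilon-3Nt^2,
\]
where $\delta_x$ is the point mass at $x$. Taking $t=\varepsilon/(6N)$ yields
\[
 L(\rho_{n'})-L^*\ge\frac{\delta^{140}}{12N}\ge K^{-C_0}
\]
for a suitable absolute constant $C_0$. The loss is nonincreasing, so the
same bound holds for all $n\le n'$. Finally, $S_K\ge\delta^{-K/2}\ge K^K$.
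\end{proof}

\section{Polynomial convergence without transport}\label{sec:FR}
\begin{proof}[Proof of Proposition~\ref{prop:FR}]
By \citet[Theorem~1]{YWR}, there is an NPMLE $\rho^*$, and $g_{\rho^*}\le1$
with equality $\rho^*$-almost everywhere. So $\rho^*$ is carried by critical
points of $g_{\rho^*}$, and these lie in the convex hull of the data.

Put $a_i=\int\psi_{X_i}\,d\rho$ and $a_i^*=\int\psi_{X_i}\,d\rho^*$. For
$\rho^*$-almost every $x$, the numbers $\psi_{X_i}(x)/(Na_i^*)$ sum to one.
Jensen's inequality gives
\begin{equation}\label{eq:CT}
 \int\log g_\rho\,d\rho^*
 \ge\int\sum_i\frac{\psi_{X_i}(x)}{Na_i^*}\log\frac{a_i^*}{a_i}\,d\rho^*(x)
 =L(\rho)-L^*.
\end{equation}
Within distance $1$ of the convex hull, $|\nabla\log g_\rho|\le D_X+1$.
Since $1-\eta+\eta g\ge g^\eta$, every $x$ in the hull satisfies
\[
 1\ge\rho_n(B(x,r))\ge\pi_0\exp\Bigl\{\sum_{k<n}\eta_k\log g_{\rho_k}(x)
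 -r(D_X+1)t_n\Bigr\}.
\]
Take logarithms, integrate against $\rho^*$, and apply \eqref{eq:CT}. The
result follows because the loss is nonincreasing, by \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
We may assume that $C_0\ge20$. Repeating the whole data set changes neither
$L$ nor the iterates. Repeat the data of Theorem~\ref{thm:main} until
$K^{C_0/\alpha}\le N\le2K^{C_0/\alpha}$. Then $K^{-C_0}\ge N^{-\alpha}$, and
$K^K\ge\exp(N^c)$ with $c=\alpha/C_0$.

Put $r=N^{-\alpha}/(4K^2)$. Partition the cube into at most $N^4$ equal cubes
of diameter at most $r$. Suppose that $\rho_0$ gives each small cube at least
half of its uniform mass. For $m\ge N^5$ particles, the Chernoff and union
bounds show that this fails with probability at most $N^4e^{-N/8}$.

Such a measure satisfies \eqref{eq:spread}, which proves (ii). It also
satisfies the hypothesis of Proposition~\ref{prop:FR} with $\pi_0=N^{-4}/2$.
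Since $D_X+1\le2K^2$, this proves (i).
\end{proof}

\section{Consequences and the role of transport}\label{sec:disc}
The proof of Proposition~\ref{prop:FR} rests on one fact. Under reweighting,
the mass near a point is determined by the past values of the score at that
point. Transport breaks this relation. At the center of a waiting gate, the
score is below one by only about $2bV$. Yet the mass that can still reach the
center decays at a rate of order one. Convexity of the loss controls the
score, but it does not control this second rate.

It follows that the convergence theorem of \citet{W26} has no polynomial
version. For $d\ge3$, the time needed to reach a gap $\varepsilon$ is not
bounded by any polynomial in $N$, $D_X$, $1/\varepsilon$ and the reciprocal
of the smallest initial density near the data. Adding particles does not
remove the delay. A polynomial guarantee must restrict the data or change the
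method. Slowing the transport and adding fresh particles are two such
changes.

The lower bound concerns worst-case data, and we have not tried to reduce its
large constants. It does not contradict the good behavior observed on
simulated mixtures. The construction uses one coordinate for the gates, one
to separate the sensors from the heavy points, and one for the chain. We do
not know whether the slowdown occurs for $d\le2$, or with high probability
for samples from a Gaussian mixture.

\end{document}
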